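\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{pro}[thm]{Procedure}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Approximating the total weighted pairwise connection time in network construction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The edges of an undirected network are built one after another, and the goal is to minimize the weighted sum of the times at which given pairs of vertices become connected. We obtain a deterministic combinatorial 5-approximation algorithm for arbitrary networks and arbitrary sets of pairs. For trees, we give a randomized algorithm with expected ratio $4/3+\varepsilon$ for any fixed $\varepsilon>0$, and prove that exact optimization is W[1]-hard with respect to the number of leaves.

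\section{Introduction}\label{introduction}

When a road or communication network is built, or repaired after a disaster, its users benefit from each connection as soon as that connection is available. The order of the work therefore matters as much as the final design. Averbakh \cite{averbakh} formalized this as follows: edges are constructed at a fixed overall speed, each relevant pair of vertices has a weight, and the weighted sum of the connection times of the pairs is to be minimized. He proved strong NP-hardness on stars, and gave exact algorithms that are polynomial for trees with a fixed number of leaves and for networks with a fixed number of relevant pairs. Algorithms for the general case were left for future research.

Much more is known when all pairs share a vertex. This is the flowtime network construction problem \cite{averbakhpereira}, also known as expanding search \cite{alpern}. Hermans et al.\ \cite{hermans} obtained approximation ratio 8 for it. Griesbach et al.\ \cite{griesbach} improved the ratio to $2\mathrm{e}+\varepsilon\approx 5.44$, which is the best bound we have found in the literature (see also \cite{discounted}). Their algorithm concatenates short trees that reach prescribed amounts of weight. For general pairs, the corresponding subproblem is $k$-forest, which contains the minimization version of densest $k$-subgraph \cite{hajiaghayi} and for which only polynomial ratios are known \cite{chlamtac}. We are not aware of a published constant ratio for general pairs. The standard route to one would combine threshold rounding of a time-indexed relaxation, a Steiner forest algorithm and randomized doubling; the usual losses in these three steps multiply to $4\mathrm{e}\approx 10.87$.

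Our main result is a deterministic 5-approximation algorithm for the general problem (Theorem \ref{thmMain}). Thus, arbitrary pairs can be handled with a ratio smaller than the one given in \cite{griesbach} for pairs with a common vertex. The algorithm uses no linear programming. For a given order of the pairs, it computes a price for each pair by a pass from the last pair to the first, and then constructs the network at a cost of at most twice the total price. The prices are also used to revise the order.

We add two results for trees. First, the problem is W[1]-hard with respect to the number $l$ of leaves. Under the Exponential Time Hypothesis (ETH), the exponent of the $O(n^{l+2})$ algorithm of \cite{averbakh}, where $n$ is the number of vertices, is optimal up to a constant factor. Second, for any fixed $\varepsilon>0$ we give a randomized polynomial algorithm with expected ratio $4/3+\varepsilon$. On trees the problem is a special case of single-machine scheduling with precedence constraints \cite{averbakh}, which gives ratio 2 \cite{chekuri}; ratio $4/3$ was available for stars \cite{ambuhl,farhadi}.

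\section{The problem}\label{problem}

We follow the terminology of \cite{averbakh}. Let $G=(V,E)$ be a connected undirected network with $n$ vertices and rational edge lengths $c_e>0$. There are $r\ge1$ \emph{relevant pairs} $\{u_i,v_i\}$ of distinct vertices, with rational weights $w_i>0$. An \emph{s-sequence} is an ordered list of the edges of a spanning tree. Its edges are built in this order starting at time 0, and edge $e$ takes $c_e$ units of time. For a given s-sequence, $P_i$ denotes the path between $u_i$ and $v_i$ in its tree, and the \emph{connection time} $t_i$ is the time at which the last edge of $P_i$ is finished. \textbf{Problem A} asks for an s-sequence that minimizes $\sum_i w_it_i$. The optimal value is denoted $Z^*$.

We write $[k:l]=\{k,\dots,l\}$, $c(F)=\sum_{e\in F}c_e$ and $\ln^+x=\max\{0,\ln x\}$. Our algorithms produce nested edge sets, which are turned into solutions as follows.

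\begin{obs}\label{obsNested}
Given $E_1\subseteq\dots\subseteq E_k\subseteq E$, one can find an s-sequence in which, for each $j$, every pair connected by $E_j$ has connection time at most $c(E_j)$.
\end{obs}
\textbf{Proof}. List the edges of $E_1$, $E_2\setminus E_1,\dots,E\setminus E_k$, omitting those that close a cycle. $\Box$

\section{Problem A on general networks}\label{general}

This section is devoted to the following result.

\begin{thm}\label{thmMain}
There is a deterministic polynomial algorithm that, for any instance of Problem A, finds an s-sequence with objective value at most $5Z^*$.
\end{thm}

The vertices $u_i,v_i$ will be called \emph{terminals}. We make the $2r$ terminals distinct by moving each of them to a new vertex, attached to its original position by an edge of length zero. These edges take no time to build, so connection times do not change.

\subsection{Growing moats}

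Our subroutine is the moat-growing method of Agrawal et al.\ \cite{akr} and Goemans and Williamson \cite{gw}, in the version with prescribed activity times \cite{gkpr,kls}. Its input is a network $H$ with nonnegative edge lengths (parallel edges are allowed) and a number $a_x\ge0$ for each vertex $x$.

\begin{pro}\label{proGrow} \textbf{GROW($H,a$)}.
A clock $\tau$ runs from 0 to $\max_x a_x$. Each vertex $x$ has a \emph{radius} $\rho(x)$, initially 0. An edge $(x,y)$ is \emph{tight} if $\rho(x)+\rho(y)$ is at least its length. The \emph{moats} are the vertex sets of the connected components formed by the tight edges. A moat is \emph{active} if it contains a vertex $x$ with $a_x>\tau$. The radii of all vertices in active moats increase at unit rate, and the other radii stay constant.
\end{pro}

The rates change only when moats merge or $\tau$ reaches some $a_x$, so the procedure has a linear number of \emph{events}. The \emph{leader} of a moat is its vertex with the largest $a_x$, with ties broken by a fixed order. A vertex that stops being a leader never becomes one again. Hence, the clock values at which $x$ leads an active moat form an interval $[0,\lambda_x)$, where $\lambda_x\le a_x$. We call $\lambda_x$ the \emph{lifetime} of $x$. The sum of all lifetimes equals the integral over $\tau$ of the number of active moats.

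The \emph{load} of an edge is the integral, up to the current clock value, of the number of active moats that contain exactly one of its endpoints.

\begin{obs}\label{obsLoad}
The load of an edge never exceeds its length, and if they are equal, the edge is tight.
\end{obs}
\textbf{Proof}. While $x$ and $y$ are in different moats, edge $(x,y)$ is not tight and its load is $\rho(x)+\rho(y)$. Afterwards the load is constant and the radii do not decrease. $\Box$

For an edge set $F$ and nonnegative vertex values $a$, define the \emph{potential}
\[
\Phi(F,a)=\sum_K\max_{x\in K}a_x,
\]
where $K$ ranges over the components formed by $F$, including isolated vertices. Merging components cannot increase the potential. The next lemma is a variant of the prize-collecting analysis in \cite{gw}. It says that the lifetimes pay both for a set of edges and for the potential that remains after these edges are built.

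\begin{lem}\label{lemForest}
Let $\lambda$ be the lifetimes in GROW($H,a$). In polynomial time one can find a set $F$ of edges of $H$ such that
\[
c(F)+2\Phi(F,a)\le 2\sum_x\lambda_x,
\]
and $F$ connects any two vertices $u,v$ with $a_u=a_v$ whose distance in $H$ is at most $2a_u$.
\end{lem}
\textbf{Proof}. See Appendix. $\Box$

We also need to know how much is saved when some edges are already available. Contraction arguments of this kind appear in recent Steiner forest algorithms \cite{ahmadi,guptatraub}; the following is essentially the argument of \cite[Lemma 2]{alimi}.

\begin{lem}\label{lemContract}
Let $H'$ be obtained from $H$ by setting the lengths of the edges of a set $D$ to zero. If $\lambda$ and $\lambda'$ are the lifetimes in GROW($H,a$) and GROW($H',a$), then $\sum_x\lambda'_x\le\Phi(D,\lambda)$.
\end{lem}
\textbf{Proof}. Run the two procedures with a common clock. Suppose that at some moment all radii in $H'$ are at least as large as in $H$. Then every edge that is tight in $H$ is tight in $H'$, so every moat of $H$ lies inside a moat of $H'$. Consequently, every radius that is increasing in $H$ is increasing in $H'$. By induction over the events of both runs, these properties hold throughout.

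An active moat of $H'$ at clock value $\tau$ therefore contains an active moat of $H$, whose leader $x$ has $\lambda_x>\tau$. It also contains the whole $D$-component of $x$, since edges of length zero are always tight. So the number of active moats of $H'$ is at most the number of $D$-components $K$ with $\max_{x\in K}\lambda_x>\tau$. Integration over $\tau$ gives the lemma. $\Box$

\subsection{Construction for a given order of the pairs}\label{givenorder}

In this subsection the pairs are numbered in the order in which we intend to connect them. Let $U_j=\sum_{i\ge j}w_i$, with $U_{r+1}=0$. A unit of length built for pair $j$ delays pairs of total weight at most $U_j$. Let $G_j$ be the network $G$ with an additional edge $(u_i,v_i)$ of length zero, called a \emph{shortcut}, for each $i<j$. Let $d_j$ be the distance between $u_j$ and $v_j$ in $G_j$.

The route chosen for pair $j$ should pass through terminals of later pairs when this saves enough later work. The backward pass below estimates these savings by lifetimes and discounts them by the ratio of the remaining weights. The initial activity time $d_j/2$ is borrowed from K\"onemann et al.\ \cite{kls}.

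\begin{pro}\label{proBuild} \textbf{BUILD}.

\emph{Backward pass.} For $j=r,r-1,\dots,1$, set
\[
a^j_x=\begin{cases}
d_j/2 & \text{if } x\in\{u_j,v_j\},\\
\lambda^{j+1}_x\,U_{j+1}/U_j & \text{if $x$ is a terminal of a pair } i>j,\\
0&\text{otherwise,}
\end{cases}
\]
and let $\lambda^j$ be the lifetimes in GROW($G_j,a^j$). Define the \emph{price} of pair $i$ as $b_i=U_1(\lambda^1_{u_i}+\lambda^1_{v_i})$.

\emph{Forward pass.} Set $E_0=\emptyset$. For $j=1,\dots,r$, let $G'_j$ be $G_j$ with the lengths of the edges of $E_{j-1}$ set to zero. Apply Lemma \ref{lemForest} to $(G'_j,a^j)$, obtaining $F_j$, and let $E_j$ consist of $E_{j-1}$ and the edges of $F_j$ that are not shortcuts.

Return the prices and the s-sequence given by Observation \ref{obsNested}.
\end{pro}

Since lifetimes do not exceed activity times, for a terminal $x$ of pair $i$ we have
\begin{equation}\label{eqMono}
U_1\lambda^1_x\le U_2\lambda^2_x\le\dots\le U_i\lambda^i_x\le U_i\,d_i/2 .
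\end{equation}

\begin{lem}\label{lemUpper}
The s-sequence returned by BUILD has objective value at most $2\sum_i b_i$.
\end{lem}
\textbf{Proof}. Suppose that $E_{j-1}$ connects the pairs $1,\dots,j-1$. Then it connects the endpoints of every shortcut of $G_j$, so each component of $F_j$ lies inside a component of $E_j$. By Lemma \ref{lemForest}, $F_j$ connects pair $j$, and hence so does $E_j$. By induction, this holds for all $j$. Lemmas \ref{lemForest} and \ref{lemContract} now give
\[
c(E_j\setminus E_{j-1})+2\Phi(E_j,a^j)\le 2\Phi(E_{j-1},\lambda^j).
\]
Put $\lambda^{r+1}=0$. As $U_ja^j\ge U_{j+1}\lambda^{j+1}$ at every vertex, we obtain
\[
U_j\,c(E_j\setminus E_{j-1})\le 2U_j\Phi(E_{j-1},\lambda^j)-2U_{j+1}\Phi(E_j,\lambda^{j+1}).
\]
The right-hand sides add up to $2U_1\Phi(\emptyset,\lambda^1)=2\sum_ib_i$. The left-hand sides add up to $\sum_iw_ic(E_i)$, which bounds the objective value. $\Box$

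We now compare the prices with an \emph{arbitrary} s-sequence, which may use another tree and connect the pairs in another order. Let $P_i$ and $t_i$ be its paths and connection times. For $A\subseteq[1:r]$, let $L(A)$ be the length of $\bigcup_{i\in A}P_i$, and let $b(A)=\sum_{i\in A}b_i$. The essential point of the next lemma is that the price of pair $i$ is constrained at every step $j\le i$, and not just at step $i$.

\begin{lem}\label{lemPacking}
For any $j\in[1:r]$, $A\subseteq[1:j-1]$ and $B\subseteq[j:r]$,
\[
b(B)\le U_j\Bigl(L(A\cup B)-\tfrac14L(A)\Bigr).
\]
\end{lem}
\textbf{Proof}. Consider the subnetwork of $G_j$ formed by the paths $P_i$, $i\in A\cup B$, and the shortcuts of the pairs in $A$. Its length is $L(A\cup B)$. For $i\in A$, the path $P_i$ and its shortcut form a cycle. So the edges that are not bridges of this subnetwork have total length at least $L(A)$.

Let $Q$ be a component of the subnetwork. Let $\beta$ be the total length of its bridges, $\nu$ the total length of its other edges, and $X$ the set of terminals of pairs from $B$ that lie in $Q$. By (\ref{eqMono}), it is sufficient to prove
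\begin{equation}\label{eqComp}
\sum_{x\in X}\lambda^j_x\le\beta+\tfrac34\nu
\end{equation}
and sum over the components. Assume $X\ne\emptyset$, and let $\lambda^*=\max_{x\in X}\lambda^j_x$ be attained at a terminal of pair $i\in B$. Both $u_i$ and $v_i$ lie in $Q$. Call a bridge of $Q$ \emph{special} if it separates $u_i$ from $v_i$, and let $\beta_0$ be the total length of the special bridges.

After the special bridges are duplicated, Menger's theorem gives two edge-disjoint simple paths between $u_i$ and $v_i$. They use no other bridges, so one of them has length at most $\beta_0+\nu/2$. Since $i\ge j$, the network $G_i$ contains $Q$, and $U_i\le U_j$. Thus, by (\ref{eqMono}),
\begin{equation}\label{eqTop}
2\lambda^*\le d_i\le\beta_0+\nu/2 .
\end{equation}

Give multiplicity 2 to the non-special bridges of $Q$, and multiplicity 1 to its other edges. Consider GROW($G_j,a^j$) at a clock value $\tau<\lambda^*$, and let $k\ge1$ be the number of terminals $x\in X$ with $\lambda^j_x>\tau$. They lead $k$ different active moats. If $k\ge2$, each of these moats is left by some edge of $Q$. The edges of $Q$ leaving such a moat have total multiplicity at least 2, unless there is only one of them and it is a special bridge. In that case the moat contains $u_i$ or $v_i$, so there are at most two exceptional moats. The total multiplicity over the $k$ moats is therefore at least $2k-2$, which is trivially true also for $k=1$. Integrating over $\tau<\lambda^*$ and using Observation \ref{obsLoad}, we get
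\[
2\sum_{x\in X}\lambda^j_x-2\lambda^*\le 2\beta-\beta_0+\nu .
\]
Adding (\ref{eqTop}) yields (\ref{eqComp}). $\Box$

Averaging these bounds over all time scales gives an inequality that is linear in the connection times.

\begin{lem}\label{lemLinear}
For any numbers $0<C_1\le\dots\le C_r$, the connection times of any s-sequence satisfy
\[
\sum_i b_i\Bigl(1.78-\frac78\cdot\frac{t_i}{C_i}\Bigr)\le\frac94\sum_iw_iC_i .
\]
\end{lem}
\textbf{Proof}. Let $q=5/2$ and $m_i=\max\{C_i,t_i\}$. For $\theta>0$, define
\[
U(\theta)=\sum_{i:\,C_i\ge\theta}w_i,\qquad A_\theta=\{i: m_i<\theta\},\qquad \psi(\theta)=L(A_\theta),
\]
\[
B'_\theta=\{i: C_i\ge\theta,\ t_i<q\theta\},\qquad B''_\theta=\{i: C_i\ge\theta,\ m_i<q\theta\}.
\]
At most $\theta$ units of length are built by time $\theta$. Hence $\psi(\theta)\le\theta$ and $L(A_\theta\cup B'_\theta)\le q\theta$. Also, $A_\theta\cup B''_\theta\subseteq A_{q\theta}$. For $\theta\le C_r$, apply Lemma \ref{lemPacking} with $j=\min\{i:C_i\ge\theta\}$ and $A=A_\theta$, once to $B'_\theta$ and once to $B''_\theta$. This gives
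\[
\tfrac34b(B'_\theta)+\tfrac14b(B''_\theta)\le U(\theta)\Bigl(\tfrac34q\theta+\tfrac14\psi(q\theta)-\tfrac14\psi(\theta)\Bigr).
\]
For $\theta>C_r$ both sides are zero. We divide by $\theta$ and integrate over $\theta>0$.

Let $Z=\int_0^\infty U(\theta)\,d\theta=\sum_iw_iC_i$. Since $U$ is nonincreasing and $\psi(\theta)\le\theta$, the right-hand side becomes
\[
\tfrac34qZ+\tfrac14\int_0^\infty\frac{\psi(\theta)}{\theta}\bigl(U(\theta/q)-U(\theta)\bigr)d\theta
\le\tfrac34qZ+\tfrac14(q-1)Z=\tfrac94Z .
\]
Pair $i$ belongs to $B'_\theta$ for $t_i/q<\theta\le C_i$, and to $B''_\theta$ for $m_i/q<\theta\le C_i$. So the left-hand side becomes $\sum_ib_i\kappa(t_i/C_i)$, where
\[
\kappa(z)=\tfrac34\ln^+\frac qz+\tfrac14\ln^+\frac q{\max\{1,z\}} .
\]
It remains to check that $\kappa(z)\ge1.78-\frac78z$ for $z>0$. We use $-\ln z\ge1+\ln s-sz$, which holds for every $s>0$. For $z\ge1$, taking $s=7/8$ gives
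\[
\kappa(z)\ge\ln q-\ln z\ge\ln\tfrac52+1+\ln\tfrac78-\tfrac78z>1.782-\tfrac78z .
\]
For $z\le1$, taking $s=7/6$ gives
\[
\kappa(z)=\ln q-\tfrac34\ln z\ge\ln\tfrac52+\tfrac34\bigl(1+\ln\tfrac76\bigr)-\tfrac78z>1.781-\tfrac78z .\qquad\Box
\]

\begin{rem}
The integration over scales is the counterpart of the randomized doubling used for minimum latency \cite{goemanskleinberg} and expanding search \cite{griesbach}, but here it occurs only in the analysis. The term $L(A)/4$ in Lemma \ref{lemPacking} is what takes the ratio below $2\mathrm{e}$. Savings from previously connected terminals were exploited for multi-rate Steiner trees, where the priorities are part of the input, by Karpinski et al.\ \cite{karpinski}.
\end{rem}

\subsection{Choosing the order}

If we knew the optimal connection times, we could use them as the numbers $C_i$, and Lemmas \ref{lemUpper} and \ref{lemLinear} would give ratio $4.5/0.905<5$. Instead, we keep an estimate $p_i$ of the fraction of $Z^*$ contributed by pair $i$, and move the estimates toward the normalized prices. The analysis uses the relative entropy potential familiar from multiplicative weights methods \cite{arora}.

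\begin{alg}\label{algMain}
Set $\epsilon=10^{-3}$, $\eta=\epsilon^2/r$, and $p_i=1/r$ for all $i$. Repeat the following steps $\lceil\epsilon^{-3}r\ln r\rceil+1$ times.
\begin{enumerate}
\item Order the pairs by nondecreasing $p_i/w_i$ and run BUILD for this order. Let $\bar b_i=b_i/\sum_kb_k$.
\item Replace each $p_i$ with $(1-\eta)p_i+\eta\bigl((1-\epsilon)\bar b_i+\epsilon/r\bigr)$.
\end{enumerate}
Output the best of the s-sequences obtained.
\end{alg}

\textbf{Proof of Theorem \ref{thmMain}}. By Lemma \ref{lemUpper} the total price is positive, so $\bar b$ is well defined. Throughout the algorithm, $\sum_ip_i=1$ and $p_i\ge\epsilon/r$. Let $t^*_i$ be the connection times in an optimal s-sequence, and let $p^*_i=w_it^*_i/Z^*$; then $\sum_ip^*_i=1$. The quantity $\Gamma=\sum_ip^*_i\ln p_i$ is initially $-\ln r$ and is never positive.

Consider an iteration whose s-sequence has value greater than $5Z^*$. Then $\sum_ib_i>2.5Z^*$ by Lemma \ref{lemUpper}. The numbers $C_i=Z^*p_i/w_i$ are nondecreasing in the order used, and they satisfy $\sum_iw_iC_i=Z^*$ and $t^*_i/C_i=p^*_i/p_i$. With $\mu=\sum_ip^*_i\bar b_i/p_i$, Lemma \ref{lemLinear} gives $1.78-\frac78\mu<0.9$. Hence $\mu>1.005$.

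Let $g_i=\bigl((1-\epsilon)\bar b_i+\epsilon/r\bigr)/p_i$. Then $\eta g_i\le\epsilon$ and $\sum_ip^*_ig_i\ge(1-\epsilon)\mu$. Step 2 changes $\ln p_i$ by
\[
\ln(1-\eta+\eta g_i)\ge\ln(1+\eta g_i)+\ln(1-\eta)\ge\frac{\eta g_i}{1+\epsilon}-\frac{\eta}{1-\eta}.
\]
Therefore $\Gamma$ increases by at least
\[
\eta\Bigl(\frac{0.999\cdot1.005}{1.001}-\frac1{1-10^{-6}}\Bigr)>\eta\epsilon=\frac{\epsilon^3}{r}.
\]
If this happened in every iteration, $\Gamma$ would become positive. So some iteration yields a value of at most $5Z^*$.

Each iteration uses $r$ shortest path computations and $2r$ runs of GROW. To bound the size of the numbers, assume integer data and multiply all lengths and clock values at step $j$ by $U_j$. The activity times inherited from step $j+1$ then need no rescaling, and each event at most doubles a common denominator. Thus the prices, and hence the values $p_i$, have polynomial encoding length. $\Box$

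\section{Problem A on trees}\label{trees}

From now on $G$ is a tree, so the paths $P_i$ do not depend on the solution.

\subsection{Hardness with respect to the number of leaves}

In MULTICOLORED CLIQUE, the vertices of a graph are partitioned into $k$ classes, and we ask for a clique with one vertex in each class. This problem is W[1]-hard with parameter $k$, and under the ETH it cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ \cite{cygan}.

\begin{thm}\label{thmHard}
Problem A on trees is W[1]-hard with respect to the number $l$ of leaves, even if only one vertex has degree greater than 2 and all lengths and weights are polynomially bounded integers. Under the ETH, it cannot be solved in time $f(l)n^{o(l)}$ for any computable $f$.
\end{thm}
\textbf{Proof}. After adding isolated vertices, number the vertices of each class $0,\dots,N$, where $N\ge1$. For $a\in[0:N]^k$, let $|a|=\sum_ia_i$, and let $\chi(a)$ be the number of nonadjacent pairs among the $k$ vertices selected by $a$. Define
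\[
D(a)=|a|(|a|-1)+k|a|-\chi(a)+\chi(0).
\]
This is a sum of functions of at most two coordinates each, and $D(0)=0$.

The tree has a center $o$, $k$ \emph{legs} $(o,x_{i,1},\dots,x_{i,N})$ made of unit edges, and one further edge $(o,z)$. Let $\mathbf e_i$ denote the $i$-th unit vector. Give the pair $\{o,x_{i,p}\}$ the weight $D(p\,\mathbf e_i)-D((p-1)\mathbf e_i)$. This weight is positive, because changing one coordinate changes $\chi$ by at most $k-1$. For $i<j$, give $\{x_{i,p},x_{j,p'}\}$ the weight
\[
D(a)-D(a-\mathbf e_i)-D(a-\mathbf e_j)+D(a-\mathbf e_i-\mathbf e_j),\qquad a=p\,\mathbf e_i+p'\mathbf e_j .
\]
This weight is nonnegative, because the quadratic term contributes 2 and $\chi$ contributes at least $-2$. Call all these pairs \emph{light}; those of weight zero are omitted. By telescoping, the light pairs connected by the first $a_i$ edges of each leg $i$ have total weight $D(a)$.

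Let $\Lambda$ be the total weight of the light pairs, $K=kN$ and $M=K\Lambda+1$. Edge $(o,z)$ has length $M$, the pair $\{o,z\}$ has weight $kM$, and each of the $K$ pairs $\{z,x_{i,p}\}$ has weight $2M$.

Given an s-sequence, let $a_i$ be the length of the longest initial part of leg $i$ that is built before $(o,z)$. The pair $\{o,z\}$ is connected no earlier than $M+|a|$. Among the pairs $\{z,x_{i,p}\}$, the $h$-th to be connected has connection time at least $M+\max\{h,|a|\}$. Light pairs of total weight $\Lambda-D(a)$ have connection time at least $M$. Since $2\sum_{h=1}^K\max\{h,|a|\}=K(K+1)+|a|(|a|-1)$, the objective value is at least $Z_0+M\chi(a)$, where
\[
Z_0=(k+2K)M^2+M\bigl(K(K+1)+\Lambda-\chi(0)\bigr).
\]
Conversely, for any $a$, build the corresponding initial parts, then $(o,z)$, and then the rest of each leg from the center outward. The bounds for the pairs containing $z$ are attained, and each light pair exceeds its bound (0 or $M$) by at most $K$. The value is at most $Z_0+M\chi(a)+K\Lambda$. Thus $Z^*<Z_0+M$ if and only if $\chi(a)=0$ for some $a$. The reduction is polynomial and $l=k+1$. $\Box$

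\subsection{An approximation algorithm}

\begin{thm}\label{thmTree}
For any fixed $\varepsilon>0$, there is a randomized polynomial algorithm for Problem A on trees whose expected objective value is at most $(4/3+\varepsilon)Z^*$.
\end{thm}

For $X\subseteq E$, let $W(X)$ be the total weight of the pairs with $P_i\subseteq X$. We use the decomposition theorem of Sidney \cite{sidney}, applied to the scheduling formulation in \cite{averbakh}: if a nonempty set $X$ maximizes $W(X)/c(X)$, then some optimal s-sequence starts with the edges of $X$. Such a set can be found in polynomial time \cite{lawler}.

The instance then splits in two. In the first part, $E\setminus X$ is contracted and the pairs with $P_i\subseteq X$ are kept. In the second, $X$ is contracted and the other pairs are kept. The value $Z^*$ is the sum of the two optimal values and $c(X)(W(E)-W(X))$. We continue recursively on the second part. As in \cite{chekuri}, it is therefore sufficient to treat instances in which $E$ itself maximizes the ratio. After scaling, this means
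\begin{equation}\label{eqStiff}
c(E)=W(E)=1,\qquad W(X)\le c(X)\quad\text{for all }X\subseteq E .
\end{equation}
In particular, $Z^*\ge\int_0^1(1-s)\,ds=1/2$.

When some vertices are \emph{marked}, the edges are partitioned into \emph{clusters}, the maximal subtrees in which marked vertices occur only as leaves.

\begin{obs}\label{obsCluster}
Let $c(E)=1$ and $0<\delta\le1$. In polynomial time one can mark $O(1/\delta)$ vertices so that every cluster contains at most two marked vertices, and every cluster of length greater than $\delta$ is a single edge with both endpoints marked.
\end{obs}
\textbf{Proof}. See Appendix. $\Box$

Call an edge \emph{long} if its length exceeds $\delta$. The path between two marked vertices of a cluster is a \emph{segment}; there are $O(1/\delta)$ segments. Cutting $P_i$ at the marked vertices shows that it consists of whole segments and at most two \emph{end pieces}, each inside a cluster of length at most $\delta$. We will enumerate the completion times of the segments and solve a linear program for the rest. Enumeration was combined with linear programming for a related scheduling problem in \cite{sittersyang}.

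\medskip
\textbf{Proof of Theorem \ref{thmTree}}. Assume (\ref{eqStiff}). Let $N$ be the smallest multiple of 8 with $N\ge9/\varepsilon$, and let $\delta=N^{-4}$. Assign to each segment a \emph{date} from $\{1/N,\dots,N/N\}$. For each of the $N^{O(N^4)}$ assignments, consider the following linear program. Its unknowns are nondecreasing functions $x_e,y_i:[0,1)\to[0,1]$ that are constant on each interval $[k/N,(k+1)/N)$. The constraints are:
\begin{itemize}
\item $\sum_ec_ex_e(s)\le s$, and $y_i(s)\le x_e(s)$ for $e\in P_i$;
\item $x_e(s)=1$ if $e$ lies in a segment with date at most $s$;
\item $x_e(s)=0$ if $e$ is a long edge with date greater than $s$;
\item $y_i(s)=0$ if $P_i$ contains a segment with date greater than $s$. We then say that pair $i$ is \emph{blocked} at $s$.
\end{itemize}
The objective is to minimize $\int_0^1(1-f(s))\,ds$, where $f=\sum_iw_iy_i$. Take the best solution over all assignments. Rounding the completion times of an optimal s-sequence up to multiples of $1/N$ shows that its value is at most $Z^*+1/N$. Applying (\ref{eqStiff}) to the sets $\{e:x_e(s)\ge\xi\}$ and integrating over $\xi\in(0,1]$ gives $f(s)\le s$.

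Let $\gamma=8/7$ and $\varphi(s)=(1-\gamma s)/(1-s)$. The function $\varphi$ decreases from 1 to 0 on $[0,7/8]$. For $s<7/8$, put $x'_e(s)=x_e(s)$ for long edges, and $x'_e(s)=1-\varphi(s)(1-x_e(s))$ for all other edges. Each cluster independently draws a uniform threshold from $(0,1]$. Let $X(s)$ consist of the edges $e$ for which $x'_e(s)$ is at least the threshold of their cluster, and let $X(7/8)=E$. These sets are nested, and we return the s-sequence of Observation \ref{obsNested}.

The mean of $c(X(s))$ is at most $1-\varphi(s)(1-s)=\gamma s$. Its variance is at most $\delta$, because long edges behave deterministically. Let $\Delta=\sup_s\bigl(c(X(s))-\gamma s\bigr)$. Considering the multiples of $1/N$ and using monotonicity between them, we get $\mathbb E\Delta\le N\sqrt\delta+\gamma/N\le3/N$. With $\pi_i(s)=\Pr[P_i\not\subseteq X(s)]$, it follows that
\begin{equation}\label{eqTime}
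\mathbb E\,t_i\le\gamma\int_0^{7/8}\pi_i(s)\,ds+\frac3N .
\end{equation}
We claim that
\begin{equation}\label{eqMiss}
\int_0^{7/8}\pi_i(s)\,ds\le\int_0^{7/8}\Bigl(1-\gamma^2s^2+2\gamma s\,\varphi(s)\bigl(s-y_i(s)\bigr)\Bigr)ds .
\end{equation}
If pair $i$ is not blocked at $s$, all segments of $P_i$ lie in $X(s)$. Each end piece lies in $X(s)$ with probability at least $1-\varphi(s)(1-y_i(s))=\gamma s-\varphi(s)(s-y_i(s))$. So $1-\pi_i(s)$ is at least the square of this number, and the integrands in (\ref{eqMiss}) satisfy the required inequality at $s$.

The values $s<7/8$ at which pair $i$ is blocked form an interval $[0,s_0)$. There $y_i(s)=0$, and the left integrand exceeds the right one by at most $\gamma s^2(\gamma-2\varphi(s))$. This function changes sign once, from negative to positive, and
\[
\int_0^{7/8}s^2\bigl(\gamma-2\varphi(s)\bigr)ds=\frac27\Bigl(\ln8-\frac{161}{128}\Bigr)-\frac{49}{192}<0 .
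\]
Hence its integral over $[0,s_0)$ is not positive, which proves (\ref{eqMiss}).

Finally, $2\gamma^2s\,\varphi(s)\le4/3$, since this is equivalent to $\gamma^3s^2-(\gamma^2+\frac23)s+\frac23\ge0$ and the discriminant is negative. Using (\ref{eqTime}), (\ref{eqMiss}) and $f(s)\le s$, we obtain
\[
\mathbb E\sum_iw_it_i\le\frac23+\frac43\int_0^1\bigl(s-f(s)\bigr)ds+\frac3N
=\frac43\int_0^1\bigl(1-f(s)\bigr)ds+\frac3N .
\]
This is at most $\frac43Z^*+\frac{13}{3N}\le(\frac43+\varepsilon)Z^*$, as $Z^*\ge1/2$. $\Box$

\section{Conclusions}

Problem A can be approximated within a factor of 5 on every undirected network, although only polynomial ratios are known for the subproblem of connecting a prescribed amount of weight. On trees, expected ratio $4/3+\varepsilon$ is attainable for any fixed $\varepsilon>0$, and exact optimization is W[1]-hard with respect to the number of leaves.

We do not know the best possible ratio in either case. The bound on the number of iterations of Algorithm \ref{algMain} has a large constant. Since every iteration returns a feasible solution, it would be useful to study computationally how many iterations are needed in practice.

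\vspace{0.4in}

\textbf{APPENDIX}

\medskip
\textbf{Proof of Lemma \ref{lemForest}}. We follow GROW($H,a$), starting from singletons and treating simultaneous mergers one tight edge at a time. Consider a moat $S$ at clock value $\tau$. Put $\bar a_x=\min\{a_x,\tau\}$ and $h(S)=\max_{x\in S}\bar a_x$. The vertices attaining this maximum are the \emph{top vertices} of $S$. Let $Y(S)$ be the sum, over all past and present moats contained in $S$, of the time for which they have been active. For a set $F$ of edges inside $S$, let
\[
\Psi(F)=c(F)+2\sum_K\max_{x\in K}\bar a_x,
\]
where $K$ ranges over the components of $(S,F)$. We prove the following claim by induction.

\emph{For every list $X$ of vertices of $S$, possibly empty or with repetitions, there is a set $F$ of edges inside $S$ that has $X$ and all top vertices of $S$ in one component and satisfies}
\begin{equation}\label{eqInv}
\Psi(F)\le2Y(S)+\sum_{x\in X}\bigl(h(S)-\rho(x)\bigr).
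\end{equation}

Initially $F=\emptyset$ and both sides are zero. Between events we keep the same $F$. If $S$ is not active, nothing changes. If $S$ is active, no new top vertices appear, and all vertices of $S$ with $a_x>\tau$ lie in one component of $F$. So $\Psi(F)$ grows at rate 2, as does $2Y(S)$, while each difference $h(S)-\rho(x)$ stays constant.

Suppose that $S_1$ and $S_2$ merge into $S$ along a tight edge $(x_1,x_2)$, where $x_k\in S_k$. Write $h_k=h(S_k)$ and assume $h_1\ge h_2$. Split $X$ into lists $X_1$ in $S_1$ and $X_2$ in $S_2$. If $h_1>h_2$ and $X_2$ is empty, take the union of the sets for $(S_1,X_1)$ and $(S_2,\emptyset)$; it has the required properties.

Otherwise, append $x_k$ to $X_k$ for $k=1,2$, take the two corresponding sets, and add the edge $(x_1,x_2)$. This edge has length at most $\rho(x_1)+\rho(x_2)$. It joins two components with maxima $h_1$ and $h_2$, which reduces the second term of $\Psi$ by $2h_2$. Hence
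\[
\Psi(F)\le2Y(S)+\sum_{x\in X_1}\bigl(h_1-\rho(x)\bigr)+\sum_{x\in X_2}\bigl(h_2-\rho(x)\bigr)+h_1-h_2 .
\]
Since $h_1=h_2$ or $X_2$ is nonempty, (\ref{eqInv}) follows. The claim is proved.

At the end of the procedure, $\bar a=a$ and the values $Y(S)$ of the final moats add up to $\sum_x\lambda_x$. Let $F$ be the union of the sets for the final moats with empty lists. It satisfies the required inequality. It is found by going through the mergers in reverse order, with one list for each moat, which takes polynomial time.

Now let $a_u=a_v$, and let $P$ be a path of length at most $2a_u$ between $u$ and $v$. If these vertices are in different moats for all $\tau<a_u$, then the total load on $P$ at $\tau=a_u$ is at least $2a_u$. By Observation \ref{obsLoad}, all edges of $P$ are then tight. So in any case, after the mergers at $\tau=a_u$, the vertices $u$ and $v$ are top vertices of one moat. The set chosen for this moat connects them and is contained in $F$. $\Box$

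\medskip
\textbf{Proof of Observation \ref{obsCluster}}. Choose a root. Mark it, and mark the endpoints of the fewer than $2/\delta$ edges of length greater than $\delta/2$. Then scan the vertices from the leaves upward. For an unmarked vertex $v$, let $E_v$ be the set of edges that can be reached by going down from $v$ without passing through a marked vertex, and mark $v$ if $c(E_v)>\delta/2$. The sets $E_v$ of the vertices marked in this way are disjoint, so there are fewer than $2/\delta$ of them.

Each cluster now consists of an edge going down from a marked vertex to some vertex $v$, together with $E_v$ if $v$ is unmarked. In the latter case its length is at most $\delta$. Finally, mark the lowest common ancestors of all pairs of marked vertices. This at most doubles the number of marks, only splits clusters, and gives a set closed under taking lowest common ancestors. No cluster can have two marked vertices below its highest vertex, because their lowest common ancestor would be a marked inner vertex of the cluster. $\Box$

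\begin{thebibliography}{99}

\bibitem{akr} A. Agrawal, P. Klein, R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. \emph{SIAM Journal on Computing} 24 (1995), 440--456.

\bibitem{ahmadi} A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi. Breaking a long-standing barrier: $2-\varepsilon$ approximation for Steiner forest. arXiv:2504.11398 (2025).

\bibitem{alimi} M. Alimi, J. Byrka, K. {\L}ukasiewicz. Rounding the bidirected cut relaxation for Steiner forest below two. arXiv:2612.47077.

\bibitem{alpern} S. Alpern, T. Lidbetter. Mining coal or finding terrorists: the expanding search paradigm. \emph{Operations Research} 61 (2013), 265--279.

\bibitem{ambuhl} C. Amb\"uhl, M. Mastrolilli, N. Mutsanas, O. Svensson. On the approximability of single-machine scheduling with precedence constraints. \emph{Mathematics of Operations Research} 36 (2011), 653--669.

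\bibitem{arora} S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8 (2012), 121--164.

\bibitem{averbakh} I. Averbakh. Minimizing the total weighted pairwise connection time in network construction problems. arXiv preprint, April 2021.

\bibitem{averbakhpereira} I. Averbakh, J. Pereira. The flowtime network construction problem. \emph{IIE Transactions} 44 (2012), 681--694.

\bibitem{chekuri} C. Chekuri, R. Motwani. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. \emph{Discrete Applied Mathematics} 98 (1999), 29--38.

\bibitem{chlamtac} E. Chlamt\'a\v{c}. An $n^{0.3+\varepsilon}$-approximation for Steiner $k$-forest. arXiv:2610.09932 (2026).

\bibitem{cygan} M. Cygan, F. Fomin, {\L}. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

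\bibitem{farhadi} M. Farhadi, S. Gupta, S. Sun, P. Tetali, M. Wigal. Hardness and approximation of submodular minimum linear ordering problems. arXiv:2108.00914 (2021).

\bibitem{goemanskleinberg} M. Goemans, J. Kleinberg. An improved approximation ratio for the minimum latency problem. \emph{Mathematical Programming} 82 (1998), 111--124.

\bibitem{gw} M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing} 24 (1995), 296--317.

\bibitem{discounted} S. Griesbach, F. Hommelsheim, M. Klimm. Approximation algorithms for discounted graph search with norm objectives. arXiv:2607.11301 (2026).

\bibitem{griesbach} S. Griesbach, F. Hommelsheim, M. Klimm, K. Schewior. Improved approximation algorithms for the expanding search problem. arXiv:2301.03638 (2023).

\bibitem{gkpr} A. Gupta, A. Kumar, M. P\'al, T. Roughgarden. Approximation via cost sharing: simpler and better approximation algorithms for network design. \emph{Journal of the ACM} 54 (2007), Article 11.

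\bibitem{guptatraub} A. Gupta, V. Traub. Steiner forest: a simplified better-than-2 approximation. arXiv:2511.18460 (2025).

\bibitem{hajiaghayi} M. Hajiaghayi, K. Jain. The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema. \emph{Proceedings of SODA} (2006), 631--640.

\bibitem{hermans} B. Hermans, R. Leus, J. Matuschke. Exact and approximation algorithms for the expanding search problem. \emph{INFORMS Journal on Computing} 34 (2022), 281--296.

\bibitem{karpinski} M. Karpinski, I. M\u{a}ndoiu, A. Olshevsky, A. Zelikovsky. Improved approximation algorithms for the quality of service multicast tree problem. \emph{Algorithmica} 42 (2005), 109--120.

\bibitem{kls} J. K\"onemann, S. Leonardi, G. Sch\"afer, S. van Zwam. A group-strategyproof cost sharing mechanism for the Steiner forest game. \emph{SIAM Journal on Computing} 37 (2008), 1319--1341.

\bibitem{lawler} E. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. \emph{Annals of Discrete Mathematics} 2 (1978), 75--90.

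\bibitem{sidney} J. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. \emph{Operations Research} 23 (1975), 283--298.

\bibitem{sittersyang} R. Sitters, L. Yang. A $(2+\epsilon)$-approximation for precedence constrained single machine scheduling with release dates and total weighted completion time objective. \emph{Operations Research Letters} 46 (2018), 438--442.

\end{thebibliography}

\end{document}
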